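# ReTree: Optimal Data Collection Beyond Trees via Repeated Calls to the Tree Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the choice of a behavior policy for policy evaluation in Markov decision processes (MDPs) with horizon $L$ and $A$ actions. Mukherjee, Hanna and Nowak (2022) solve this problem on tree MDPs with a square-root Bellman recursion, and use the same recursion as a heuristic elsewhere. We ask what this *tree oracle* achieves on a general MDP if it may be called more than once. We first show that, in the worst case, one call loses a factor $\Theta(L)$ in variance under deterministic transitions and a factor exponential in $L$ under stochastic ones. We then show that feeding the oracle its own output converges to the optimum in every finite-horizon MDP. Our **Re**peated **Tree** Oracle (ReTree) algorithm comes within a factor $A^{12L/k}$ of the optimum after $k$ calls, regardless of the number of states, the transition probabilities, the reward variances and the target policy. Finally, we prove that this exponent is optimal up to a constant among methods that call the oracle with reweighted variances and mix its outputs.

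## 1 Introduction

In reinforcement learning, the value of a *target* policy is estimated from episodes generated by a *behavior* policy. The mean squared error (MSE) of the estimate can be reduced greatly by visiting noisy state-action pairs more often than the target policy would.

Mukherjee et al. (2022) derive the optimal behavior policy for tree MDPs. It is computed by one backward pass, which we call the tree oracle. In a directed acyclic graph (DAG) MDP, where paths can merge, they show that the optimal proportions depend on themselves. They therefore apply the tree oracle to the DAG as if it were a tree, and give no guarantee for the result.

This paper asks whether repeated calls to the same oracle can resolve the cyclical dependency. The question is natural because the MSE depends on the target policy and the reward noise only through the product of visit frequency and standard deviation. After rescaling the variances, the output of one call can serve as the target of the next.

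We answer the question affirmatively. We first quantify the loss of a single call. We then prove that plain feedback converges to the optimum, at a slow rate that is uniform over all MDPs with given $L$ and $A$.

Our main result is the ReTree algorithm, which finds a $(1+\varepsilon)$-optimal behavior policy in $O(L\log A/\varepsilon)$ passes over the MDP. To our knowledge, this is the first iteration bound for the problem that is free of both the number of states and any condition number. We prove a matching lower bound for a class of methods built from the oracle.

Section 2 sets up the problem and Section 3 studies one call. Section 4 treats repeated calls, Section 5 gives the lower bound, and Section 6 concludes. Full proofs are in the appendices.

## 2 Background

This section fixes notation, states the objective, and reviews earlier work.

### 2.1 Notation

An MDP has finitely many states, $A\ge2$ actions, transition function $P$, starting state $s_1$, horizon $L$ and discount factor $\gamma\in(0,1]$. Each visit to a pair $e=(s,a)$ yields an independent reward with mean $\mu(e)$ and variance $\sigma^2(e)$. In a DAG MDP every state occurs at only one level $\ell\in\{1,\dots,L\}$. Our upper bounds do not need this restriction.

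A policy $b$ specifies probabilities $b_\ell(a|s)$. We write $b\ge\beta$ if all of them are at least $\beta$. With $E_\ell$ denoting the pair visited at level $\ell$, the *occupancy* of $b$ is
$$q^b(e)=\sum_{\ell=1}^L\Pr\nolimits_b(E_\ell=e).$$

Every history-dependent policy has the same occupancy as some policy of this form (Puterman, 1994, Theorem 5.5.1). In particular, a convex combination $\sum_j\alpha_jq^{b^j}$ is the occupancy of
$$b_\ell(a|s)\propto\sum_j\alpha_j\Pr\nolimits_{b^j}\big(E_\ell=(s,a)\big),\tag{1}$$
taken to be uniform at states that are not reached. Operations on vectors are entrywise and logarithms are natural.

### 2.2 Policy Evaluation

We work in the oracle setting of Mukherjee et al. (2022), where $P$ and $\sigma$ are known. For a target policy $\pi$, let
$$d(e)=\sum_\ell\gamma^{\ell-1}\Pr\nolimits_\pi(E_\ell=e),\qquad c(e)=d(e)\sigma(e).$$
The certainty-equivalence estimate of the value of $\pi$ is $\sum_ed(e)\widehat\mu(e)$, where $\widehat\mu$ is the sample mean. We call $\mathcal E=\{e:c(e)>0\}$ the set of *noisy pairs* and assume it is nonempty. Vectors such as $c^2/q^2$ are set to zero outside $\mathcal E$. Define
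$$F(q)=\sum_{e\in\mathcal E}\frac{c^2(e)}{q(e)},\qquad F(b)=F(q^b),\qquad F^*=\min_bF(b),$$
and let $q^*$ be an optimal occupancy.

Suppose $K$ episodes are collected without looking at the rewards, and every pair with $d(e)>0$ is visited. The MSE is then the expectation of $F$ at the vector of visit counts. By Jensen's inequality it is at least $F^*/K$. Conversely, independent episodes from a policy $b$ that can reach all these pairs give an MSE of $(F(b)+o(1))/K$. Our objective is therefore to make $F(b)/F^*$ close to one.

We use two elementary facts. If $b\ge\beta>0$, then $q^b\ge\beta^Lq^*$, so
$$F(b)\le\beta^{-L}F^*.\tag{2}$$
For any vector $m$ that is positive on $\mathcal E$, the Cauchy–Schwarz inequality gives
$$F(m)^2\le F^*\,\langle q^*,c^2/m^2\rangle.\tag{3}$$

### 2.3 Related Work

The tree oracle extends the optimal allocation for bandits (Carpentier et al., 2015). Its heuristic use on DAGs reappears in Mukherjee et al. (2024). Liu and Zhang (2024) derive a similar recursion that minimizes the variance of per-decision importance sampling. That estimator does not pool samples across paths. The gain from pooling is the gap between the tree and DAG bounds of Jiang and Li (2016), and their comparison underlies Lemma 1(c) below.

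Minimizing $F$ over occupancies is a convex program. Objectives of this kind are usually handled by Frank–Wolfe methods (Hazan et al., 2019; Tarbouriech and Lazaric, 2019; Mutný et al., 2023; Gu et al., 2026). Their rates involve smoothness constants, which blow up as occupancies approach zero. Natural policy gradient has rates free of the number of states, but for bounded rewards (Agarwal et al., 2021), whereas the gradient of $F$ is unbounded.

Interior-point methods reach high accuracy faster than ReTree, at the price of solving linear systems. For deterministic DAGs, almost-linear-time convex flow algorithms apply (Chen et al., 2022), but they do not cover stochastic transitions. The dual of our problem is a fair packing problem with one constraint per deterministic policy. The width-independent solvers of Diakonikolas et al. (2020) need such constraints listed explicitly.

The closest techniques come from multiplicative algorithms for optimal design on a simplex (Silvey et al., 1978; Yu, 2010). We borrow the idea of taking geometric means of the multipliers from Cohen et al. (2019) and Zhao (2022). The general rate theorem of Chu and Li (2026) does not cover $\log F$, even on a simplex: the two curvature constants are $0$ and $2$ in general, a combination their framework excludes. Our last-iterate argument adapts the suffix-averaging idea of Shamir and Zhang (2013).

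## 3 One Call to the Tree Oracle

We first write the recursion of Mukherjee et al. (2022) as a map that can be applied in any MDP.

**Definition 1 (Tree oracle).** Given a policy $b$ and weights $g(s,a)\ge0$, set $B_{L+1}=0$ and, for $\ell=L,\dots,1$,
$$Q_\ell(s,a)=\sqrt{g(s,a)+\sum_{s'}P(s'|s,a)B_{\ell+1}^2(s')},\qquad B_\ell(s)=\sum_ab_\ell(a|s)Q_\ell(s,a).$$
The call $\mathsf{Tree}(b,g)$ returns the policy
$$b^+_\ell(a|s)=b_\ell(a|s)\,Q_\ell(s,a)/B_\ell(s),$$
with $b^+_\ell(\cdot|s)=b_\ell(\cdot|s)$ if $B_\ell(s)=0$. The *value* of the call is $V=B_1^2(s_1)$.

In a DAG MDP, $c^2/(q^\pi)^2$ equals $\gamma^{2(\ell-1)}\sigma^2$ on the level-$\ell$ pairs that $\pi$ visits. The heuristic of Mukherjee et al. is thus $\mathsf{Tree}(\pi,c^2/(q^\pi)^2)$, with the discount absorbed into the weights. It is the case $b=\pi$ of the next result.

**Proposition 1.** *Let $F(b)<\infty$ and $b^+=\mathsf{Tree}(b,c^2/(q^b)^2)$. Then $F(b^+)\le F(b)$. If the transitions are deterministic, then also $F(b^+)\le LF^*$.*

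The proof is in Appendix B. The heuristic is therefore never worse than on-policy sampling in terms of $F$. Two examples show that it can still be far from optimal.

**Example 1 (Merging paths matter).** Take $\gamma=1$, one state per level, and two actions that both lead to the next level. Action 1 has target probability $\delta$ and standard deviation $1/\delta$, and action 2 is noiseless. Then $c=1$ on the noisy pairs and $F^*=L$. The oracle computes
$$B_\ell=\sqrt{1+\delta^2B_{\ell+1}^2}+(1-\delta)B_{\ell+1},$$
which tends to $L-\ell+1$ as $\delta\to0$. In the limit it takes action 1 with probability $1/(L-\ell+1)$, so $F(b^+)/F^*\to(L+1)/2$. The factor $L$ in Proposition 1 is thus tight up to a factor of two.

**Example 2 (Stochastic transitions matter).** Let $\pi$ be uniform and let only one state, at the last level, have a noisy action. One action sequence reaches this state surely, and all others reach it with probability $\theta^{-2}$. The optimal policy always plays the good sequence. A call only multiplies the odds of that sequence by $\theta$. For $\theta=\sqrt{A^{L-1}-1}$ this gives $F(b^+)\ge\theta F^*$, as computed in Appendix E.

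## 4 Optimal Data Collection in General MDPs

In this section we describe what a sequence of calls accomplishes, apply this to plain feedback, and then introduce and analyze ReTree.

### 4.1 Repeated Calls

**Lemma 1.** *Let $b^{t+1}=\mathsf{Tree}(b^t,g^t)$ for $t=0,\dots,T-1$, with arbitrary weights $g^t\ge0$. Let $q^t$ be the occupancy of $b^t$ and $V^t$ the value of call $t$. Let a tilde denote the geometric mean over $t=0,\dots,T-1$.*

*(a) For every $t$, $V^t\le\langle q^t,g^t\rangle$.*

*(b) If $b^0\ge\beta>0$, then $\langle q^b,\widetilde g\rangle\le\beta^{-2L/T}\,\widetilde V$ for every policy $b$.*

*(c) For $r\in\{1/T,2/T\}$, summing over the pairs with $\widetilde g(e)q^0(e)>0$,*
$$\sum_e\widetilde g(e)\,q^0(e)\left(\frac{q^0(e)}{q^T(e)}\right)^{r}\le\widetilde V.$$

**Proof (Overview):** Each call multiplies $b_\ell(a|s)$ by $Q_\ell(s,a)/B_\ell(s)$. A probability that starts above $\beta$ cannot grow by more than a factor $1/\beta$, so $\widetilde Q_\ell\le\beta^{-1/T}\widetilde B_\ell$ for every action. By Hölder's inequality, $\widetilde B^2$ then satisfies the Bellman *optimality* inequality for the reward $\widetilde g$, up to a factor $\beta^{-2/T}$ per level. The full proof is in Appendix A. ∎

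Part (b) is the reason the oracle is useful beyond trees. Although no call maximizes over actions, a sequence of calls bounds the return of every policy. The bound is multiplicative, so the weights may be arbitrarily large.

### 4.2 Plain Feedback

The simplest scheme treats each output as the next target.

**Theorem 1.** *Let $b^0\ge\beta>0$ and $b^{t+1}=\mathsf{Tree}(b^t,c^2/(q^t)^2)$. In every finite-horizon MDP, $F(b^k)$ is nonincreasing in $k$ and*
$$\log\frac{F(b^k)}{F^*}\le\frac{5L\log(1/\beta)}{2\log(k+2)}.$$

**Proof (Overview):** Let $f_t=\log(F(b^t)/F^*)$. Lemma 1(b) controls $F$ at the geometric mean of all the occupancies so far. Lemma 1(c) lets us drop the oldest occupancy from this mean, one at a time, until only the last remains. This yields
$$\sum_{t=0}^k\frac{f_t}{k+1-t}\le\frac52L\log(1/\beta),$$
and monotonicity finishes the argument. The proof is in Appendix C. ∎

If $\pi$ has full support, the heuristic of Mukherjee et al. is therefore the first step of a convergent iteration. We do not claim that the rate in Theorem 1 is tight.

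### 4.3 The Repeated Tree Oracle Algorithm

We obtain a fast rate by working in stages. Each stage reserves half of the episodes for the policy $\widehat b$ found so far, and uses the oracle to plan the other half. The weights are the negative gradient of $F$ at the combined occupancy.

> **Algorithm 1:** ReTree$(k)$
>
> 1. If $k\le12$, return the uniform policy.
> 2. Set $T=\lceil k/4\rceil$ and $\widehat b=\text{ReTree}(k-T)$. Let $\widehat q$ be the occupancy of $\widehat b$.
> 3. Let $b^0$ be the uniform policy.
> 4. For $t=0,\dots,T-1$, compute the occupancy $q^t$ of $b^t$ and set
> $$g^t=\frac{4c^2}{(\widehat q+q^t)^2},\qquad b^{t+1}=\mathsf{Tree}(b^t,g^t).$$
> 5. Using (1), return the policy with occupancy $\bar q=\frac12\widehat q+\frac1{2T}\sum_{t=0}^{T-1}q^t$.

The algorithm makes at most $k$ calls and has no step size to tune. Its output gives positive weight to the uniform policy, so it can visit every reachable pair.

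### 4.4 Analysis of ReTree

We now state the main result.

**Theorem 2.** *For every finite-horizon MDP, every target policy and every $k\ge1$, the policy $b=\mathrm{ReTree}(k)$ satisfies*
$$F(b)\le A^{12L/k}F^*.$$
*In particular, $k=\lceil12L\log A/\log(1+\varepsilon)\rceil$ calls give $F(b)\le(1+\varepsilon)F^*$.*

**Proof (Overview):** Reserving half of the episodes keeps the value of every call below $F(\widehat q)$. Lemma 1(b) and (3) then give
$$F(\bar q)\le A^{L/T}\sqrt{F(\widehat q)F^*}.$$
Each stage therefore halves the logarithm of the ratio to the optimum, up to an additive $L\log A/T$. The proof is in Appendix D. ∎

In a DAG MDP, a call and an occupancy computation each take a number of arithmetic operations linear in the size of the model. In a general MDP they take at most $L$ times as many. No bound like Theorem 2 is possible for Frank–Wolfe methods that start from the uniform policy and add one deterministic policy per pass.

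**Example 3 (Deterministic policies are too few).** Take a complete deterministic tree with $L=2n$, and let $M=A^n$. Extend each of the $M$ action sequences of length $n$ by repeating action 1. Put $c=1$ on the final pair of each such path and $c=0$ elsewhere, so that $F^*=M^2$.

The uniform policy reaches each noisy pair with probability $M^{-2}$, and a deterministic policy reaches at most one. Any mixture of the occupancies of the uniform policy and at most $M/2$ deterministic policies therefore has $F\ge M^3/2=(M/2)F^*$.

## 5 A Lower Bound on the Number of Calls

We next show that no other choice of weights or averaging scheme improves the exponent in Theorem 2 by more than a constant factor.

**Definition 2 (Oracle method).** An oracle method keeps a list of policies, initially the uniform policy and $\pi$. With full knowledge of the MDP, it may extend the list in two ways.

**(1)** At no cost, it may add a policy whose action distribution at each level and state is a convex combination of the listed distributions there.

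**(2)** At the cost of one call, it may add $\mathsf{Tree}(b,g)$, for a listed $b$ and any $g\ge0$ that vanishes outside $\mathcal E$.

It finally outputs a listed policy. Plain feedback from the uniform policy or $\pi$ is an oracle method, and by (1) so is ReTree.

**Theorem 3.** *For all $L\ge2$, $A\ge2$ and $k\ge1$, there is a DAG MDP with a uniform target policy on which every oracle method with at most $k$ calls outputs a policy $b$ with*
$$F(b)\ge\big(A^{L-1}-1\big)^{1/(k+1)}F^*.$$

**Proof (Overview):** We use the MDP of Example 2. Whatever weights are chosen, a call multiplies the odds of the good sequence by at most $\theta$. A monotonicity argument shows that mixing does not help. We then choose $\theta$ as a function of $k$. The proof is in Appendix E. ∎

For $L\ge3$ the factor in Theorem 3 is at least $A^{L/(6k)}$. The best worst-case ratio of an oracle method with $k$ calls is therefore $A^{\Theta(L/k)}$.

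## 6 Conclusion and Future Works

We have shown that the tree recursion of Mukherjee et al. (2022) suffices for optimal data collection in every finite-horizon MDP. One call can be exponentially suboptimal, but $O(L\log A/\varepsilon)$ calls reach a factor $1+\varepsilon$, and oracle methods cannot do better in order.

Our results concern computing the behavior policy from a given model and given variances. They do not include a regret bound for learning these quantities. The true rate of plain feedback also remains open: we have bounded it only between orders $1/k$ and $1/\log k$. Finally, Theorem 3 does not cover methods that extrapolate beyond the policies already computed, and such methods may converge faster.

## References

- A. Agarwal, S. Kakade, J. Lee and G. Mahajan. On the theory of policy gradient methods. *JMLR*, 2021.
- A. Carpentier, R. Munos and A. Antos. Adaptive strategy for stratified Monte Carlo sampling. *JMLR*, 2015.
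- L. Chen, R. Kyng, Y. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *FOCS*, 2022.
- C.-N. Chu and Y.-H. Li. Multiplicative gradient method for log-homogeneous optimization: A unified mirror-descent framework. arXiv:2610.16335, 2026.
- M. Cohen, B. Cousins, Y. T. Lee and X. Yang. A near-optimal algorithm for approximating the John ellipsoid. *COLT*, 2019.
- J. Diakonikolas, M. Fazel and L. Orecchia. Fair packing and covering on a relative scale. *SIAM J. Optim.*, 2020.
- X. Gu, U. Mitra and T. Javidi. From relative entropy to minimax: A unified framework for coverage in MDPs. arXiv:2601.11890, 2026.
- E. Hazan, S. Kakade, K. Singh and A. Van Soest. Provably efficient maximum entropy exploration. *ICML*, 2019.
- N. Jiang and L. Li. Doubly robust off-policy value evaluation for reinforcement learning. *ICML*, 2016.
- S. Liu and S. Zhang. Efficient policy evaluation with offline data informed behavior policy design. *ICML*, 2024.
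- S. Mukherjee, J. Hanna and R. Nowak. ReVar: Strengthening policy evaluation via reduced variance sampling. *UAI*, 2022.
- S. Mukherjee, J. Hanna and R. Nowak. SaVeR: Optimal data collection strategy for safe policy evaluation in tabular MDP. *ICML*, 2024.
- M. Mutný, T. Janik and A. Krause. Active exploration via experiment design in Markov chains. *AISTATS*, 2023.
- M. Puterman. *Markov Decision Processes*. Wiley, 1994.
- O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*, 2013.
- S. Silvey, D. Titterington and B. Torsney. An algorithm for optimal designs on a finite design space. *Comm. Statist.*, 1978.
- J. Tarbouriech and A. Lazaric. Active exploration in Markov decision processes. *AISTATS*, 2019.
- Y. Yu. Monotonic convergence of a general algorithm for computing optimal designs. *Ann. Statist.*, 2010.
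- R. Zhao. The generalized multiplicative gradient method for a class of convex optimization problems over symmetric cones. arXiv:2207.13198, 2022.

## A Repeated Calls to the Oracle

**Proof of Lemma 1.** Write $(Pv)(s,a)=\sum_{s'}P(s'|s,a)v(s')$.

**Step 1 (Part (a)):** For any call, Jensen's inequality gives
$$B_\ell^2(s)\le\sum_ab_\ell(a|s)\,\big(g+PB_{\ell+1}^2\big)(s,a).$$
By backward induction, $B^2_\ell(s)$ is at most the expected sum of $g$ from level $\ell$ onward under $b$. At the root this is (a).

**Step 2 (A Bellman inequality):** Where $b^0_\ell(a|s)>0$, let $w_\ell(s,a)=b^T_\ell(a|s)/b^0_\ell(a|s)$. We claim that at these pairs
$$\big(\widetilde g+P\widetilde B_{\ell+1}^2\big)(s,a)\ \le\ \widetilde Q_\ell^2(s,a)\ \le\ w_\ell(s,a)^{2/T}\,\widetilde B_\ell^2(s).\tag{4}$$
The first inequality is Hölder's inequality
$$\sum_i\prod_tx_{i,t}^{1/T}\le\prod_t\Big(\sum_ix_{i,t}\Big)^{1/T},$$
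applied to the terms $g^t(s,a)$ and $P(s'|s,a)B^t_{\ell+1}(s')^2$.

The second inequality is trivial if some $Q^t_\ell(s,a)$ is zero. Otherwise, induction on $t$ shows that all $b^t_\ell(a|s)$ and $B^t_\ell(s)$ are positive. The ratios
$$\frac{Q^t_\ell(s,a)}{B^t_\ell(s)}=\frac{b^{t+1}_\ell(a|s)}{b^t_\ell(a|s)}$$
then multiply to $w_\ell(s,a)$, which gives equality.

**Step 3 (Part (b)):** Here $w_\ell\le1/\beta$ everywhere. Let $v_\ell$ be the undiscounted value function of $b$ for the reward $\widetilde g$. Suppose $v_{\ell+1}\le\beta^{-2(L-\ell)/T}\widetilde B_{\ell+1}^2$, which holds for $\ell=L$. Since $\beta\le1$, (4) gives
$$v_\ell(s)\le\beta^{-2(L-\ell)/T}\sum_ab_\ell(a|s)\big(\widetilde g+P\widetilde B_{\ell+1}^2\big)(s,a)\le\beta^{-2(L-\ell+1)/T}\,\widetilde B_\ell^2(s).$$
At the root this is (b).

**Step 4 (Part (c)):** We compute in $[0,\infty]$ with $0\cdot\infty=0$. Let $U_{L+1}=0$ and
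$$U_\ell(s)=\sum_{a:\,b^0_\ell(a|s)>0}b^0_\ell(a|s)\,w_\ell(s,a)^{-r}\,\big(\widetilde g+PU_{\ell+1}\big)(s,a).$$
Suppose $U_{\ell+1}\le\widetilde B^2_{\ell+1}$. By (4), the terms with $w_\ell(s,a)=0$ vanish. Summing over the remaining actions,
$$U_\ell(s)\le\widetilde B_\ell^2(s)\sum_ab^0_\ell(a|s)\,w_\ell(s,a)^{2/T-r}\le\widetilde B_\ell^2(s).$$
The last step is Jensen's inequality, since $2/T-r\in[0,1]$ and $\sum_ab^0_\ell(a|s)w_\ell(s,a)\le1$. With $W_\ell=\prod_{j\le\ell}w_j(E_j)$, unrolling the recursion gives
$$\sum_e\widetilde g(e)\sum_\ell\mathbb E_{b^0}\big[W_\ell^{-r}\,\mathbb I\{E_\ell=e\}\big]=U_1(s_1)\le\widetilde V.\tag{5}$$

Now $W_\ell$ is the likelihood ratio of $b^T$ to $b^0$ on the first $\ell$ steps. Hence
$$\sum_\ell\mathbb E_{b^0}\big[\mathbb I\{E_\ell=e\}\big]=q^0(e),\qquad\sum_\ell\mathbb E_{b^0}\big[W_\ell\,\mathbb I\{E_\ell=e\}\big]\le q^T(e).$$
The function $x\mapsto x^{-r}$ is convex and decreasing. When $q^0(e)>0$, Jensen's inequality therefore bounds the inner sum in (5) from below by $q^0(e)\,(q^0(e)/q^T(e))^r$. This proves (c). ∎

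## B One Call to the Oracle

**Proof of Proposition 1.** Let $g=c^2/(q^b)^2$. Parts (c) and (a) of Lemma 1, with $T=r=1$, give
$$F(b^+)\le V\le\langle q^b,g\rangle=F(b).$$

Suppose the transitions are deterministic, and let $s'$ be the successor of $(s,a)$. Then $Q_\ell(s,a)\le\sqrt{g(s,a)}+B_{\ell+1}(s')$. Backward induction gives
$$\sqrt V\le\langle q^b,\sqrt g\rangle=\sum_ec(e).$$
By the Cauchy–Schwarz inequality, $\big(\sum_ec(e)\big)^2\le F^*\sum_eq^*(e)=LF^*$. ∎

## C Convergence of Plain Feedback

**Proof of Theorem 1.** Let $\Lambda=L\log(1/\beta)$ and $f_t=\log(F(q^t)/F^*)$. By (2) and Proposition 1, the iteration is well defined and $\Lambda\ge f_0\ge f_1\ge\dots\ge0$. Lemma 1(a) gives $V^t\le F^*e^{f_t}$.

Fix $N\ge1$. For $1\le T\le N+1$, let $m_T$ be the geometric mean of the last $T$ occupancies $q^{N-T+1},\dots,q^N$. Let $h_T=\log(F(m_T)/F^*)$, so that $h_1=f_N$.

**Step 1 (The longest window):** The geometric mean of the weights in calls $0,\dots,N$ is $c^2/m_{N+1}^2$. By (3) and Lemma 1(b),
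$$2h_{N+1}\le\frac1{N+1}\Big(2\Lambda+\sum_{t=0}^Nf_t\Big).\tag{6}$$

**Step 2 (Shortening the window):** Let $T\le N$ and $t=N-T$. Apply Lemma 1(c) with $r=2/T$ to calls $t,\dots,N-1$. For these calls, $\widetilde g\cdot(q^t/q^N)^{2/T}=c^2/m_T^2$ on $\mathcal E$. Therefore
$$\langle q^t,c^2/m_T^2\rangle\le F^*\exp\Big(\frac1T\sum_{j=1}^Tf_{N-j}\Big).$$
Since $m_{T+1}^{T+1}=q^tm_T^T$, we have $m_T^{-(T+2)}=m_{T+1}^{-(T+1)}\,q^t/m_T^2$. Hölder's inequality then gives
$$F(m_T)^{T+2}\le F(m_{T+1})^{T+1}\,\langle q^t,c^2/m_T^2\rangle.$$
Taking logarithms and dividing by $(T+1)(T+2)$,
$$\frac{h_T}{T+1}\le\frac{h_{T+1}}{T+2}+\frac{\sum_{j=1}^Tf_{N-j}}{T(T+1)(T+2)}.\tag{7}$$

**Step 3 (A recursion for the last iterate):** Sum (7) over $T=1,\dots,N$ and multiply by two. The coefficient of $f_{N-j}$ is
$$\sum_{T=j}^N\frac2{T(T+1)(T+2)}=\frac1{j(j+1)}-\frac1{(N+1)(N+2)}.$$
Substituting (6) for $2h_{N+1}$ cancels the subtracted terms and leaves
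$$f_N\le\sum_{j=1}^N\frac{f_{N-j}}{j(j+1)}+\frac{2\Lambda+f_N}{(N+1)(N+2)}.\tag{8}$$

**Step 4 (Summing the recursion):** Sum (8) over $N=1,\dots,k$ and add $f_0$ to both sides. Since $1-\sum_{j=1}^{k-t}\frac1{j(j+1)}=\frac1{k+1-t}$, we obtain
$$\sum_{t=0}^k\frac{f_t}{k+1-t}\le f_0+\sum_{N\ge1}\frac{3\Lambda}{(N+1)(N+2)}\le\frac52\Lambda.$$
By monotonicity, the left side is at least $f_k\sum_{j=1}^{k+1}1/j\ge f_k\log(k+2)$. ∎

## D Guarantee for ReTree

**Proof of Theorem 2.** Let $\Lambda=L\log A$, and let $f(k)=\log(F(b)/F^*)$ for $b=\mathrm{ReTree}(k)$. We prove $f(k)\le12\Lambda/k$ by induction. For $1\le k\le12$ this follows from (2). Let $k\ge13$. Then $1\le k-T<k$, so the induction hypothesis gives $F(\widehat q)<\infty$.

**Step 1 (Value of each call):** Since $4\widehat q\,q^t\le(\widehat q+q^t)^2$, Lemma 1(a) gives
$$V^t\le\sum_{e\in\mathcal E}\frac{4c^2(e)\,q^t(e)}{(\widehat q(e)+q^t(e))^2}\le F(\widehat q).$$
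Hence $\widetilde V\le F(\widehat q)$.

**Step 2 (One stage):** The vector $\bar q$ is the arithmetic mean of the vectors $(\widehat q+q^t)/2$, so it dominates their geometric mean. Thus $c^2/\bar q^2\le\widetilde g$. By (3) and Lemma 1(b) with $\beta=1/A$,
$$F(\bar q)^2\le F^*\langle q^*,\widetilde g\rangle\le F^*A^{2L/T}F(\widehat q).$$
Equivalently, $f(k)\le\frac12f(k-T)+\Lambda/T$.

**Step 3 (Induction step):** For $k\ge13$, the ratio $x=T/k$ lies in $[1/4,1/3]$. The induction hypothesis gives
$$f(k)\le\frac\Lambda k\Big(\frac6{1-x}+\frac1x\Big).$$
The bracket is convex in $x$ and equals $12$ at both endpoints of the interval. Hence $f(k)\le12\Lambda/k$. ∎

## E Lower Bound for Oracle Methods

**Proof of Theorem 3.** Let $\theta=(A^{L-1}-1)^{1/(k+1)}\ge1$.

**Step 1 (The MDP):** The states are $x_1,\dots,x_{L-1}$ and $y_2,\dots,y_{L-1}$, indexed by level, together with $z$ and $z'$ at level $L$. The root is $x_1$.

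- For $\ell\le L-2$, the pair $(x_\ell,1)$ leads to $x_{\ell+1}$. Every other pair at level $\ell$ leads to $y_{\ell+1}$.
- The pair $(x_{L-1},1)$ leads to $z$. Every other pair at level $L-1$ leads to $z$ with probability $\theta^{-2}$ and to $z'$ otherwise.

Only the pair $(z,1)$ has positive variance. For a policy $b$, let $u_\ell=b_\ell(1|x_\ell)$ and $p_\ell=\prod_{j=\ell}^{L-1}u_j$, with $p_L=1$. Always taking action 1 reaches $(z,1)$ surely. Hence
$$\frac{F^*}{F(b)}=q^b(z,1)\le\theta^{-2}+(1-\theta^{-2})\,p_1.\tag{9}$$

**Step 2 (Effect of a call):** Consider a call whose weights vanish outside $(z,1)$, and let $\kappa=B_L(z)$. If $\kappa=0$, the call returns its input. Otherwise put $\rho_\ell=1+(\theta-1)p_\ell$. Backward induction gives, for $\ell\le L-1$,
$$Q_\ell(x_\ell,1)=\frac\kappa\theta\,\rho_{\ell+1},\qquad B_\ell(x_\ell)=\frac\kappa\theta\,\rho_\ell,$$
and $Q_\ell=\kappa/\theta$ at every other pair of level $\ell$. The call therefore replaces $u$ by $\Gamma(u)$, where
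$$\Gamma(u)_\ell=\frac{u_\ell\,\rho_{\ell+1}}{\rho_\ell}=\frac{u_\ell\,\rho_{\ell+1}}{1-u_\ell+u_\ell\,\rho_{\ell+1}}.$$
The second form shows that $\Gamma$ is nondecreasing in every coordinate and that $\Gamma(u)\ge u$. The first form telescopes, so the new value of $p_1$ is $\theta p_1/(1+(\theta-1)p_1)$. That is, $\Gamma$ multiplies the odds $p_1/(1-p_1)$ by $\theta$.

**Step 3 (All listed policies):** Let $u^0=(1/A,\dots,1/A)$. Convex combinations at each state preserve coordinatewise upper bounds on $u$. By Step 2 and induction, every policy listed after at most $k$ calls has $u\le\Gamma^k(u^0)$. Its odds therefore satisfy
$$\frac{p_1}{1-p_1}\le\frac{\theta^k}{A^{L-1}-1}=\frac1\theta,$$
so $p_1\le1/(\theta+1)$. Substituting into (9) gives $F^*/F(b)\le1/\theta$. The case $k=1$ is the claim of Example 2. ∎
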